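\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sW}{\mathsf{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\title{Operator Lifting for General Noisy Matrix Systems:\\ Logarithmically Many Samples Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
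The matrix of a linear system is often known only through noisy samples. The usual remedy is to invert the average of the samples, and the operator shifting method of Etter and Ying improves on this by shrinking the inverse. We determine how much can be gained by any method. Let $A$ be an arbitrary nonsingular $n\times n$ matrix, observed through $N$ independent unbiased samples whose noise has relative variance at most $\sigma^2$ in the residual norm. We prove that $\Theta(\sigma^2(\log n+1/\varepsilon))$ samples are necessary and sufficient to reach squared relative residual $\varepsilon$, whereas estimators that see only the averaged matrix need $\Theta(\sigma^2(n+1/\varepsilon))$. No assumption is made on the conditioning or spectrum of $A$, on the right-hand side, on the symmetry or higher moments of the noise, or on the dependence between its entries. The upper bound is attained by a new polynomial-time estimator, \emph{operator lifting}, which solves one least squares problem whose unknowns are indexed by subsets of batches of samples. Once $N$ exceeds a constant multiple of $\sigma^2\log n$, its mean squared residual outside an event of small probability is at most $(1+o(1))\sigma^2/N$, and the leading constant is optimal. We also give error bounds for general norms and noisy right-hand sides, and apply them to Markov chains.
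\end{abstract}

\noindent\textbf{Keywords.} Operator Shifting, Random Matrices, Sample Complexity, U-Statistics, Asymmetric Matrices.

\noindent\textbf{AMS subject classifications.} 65F99, 62C20, 60B20.

\section{Introduction}

Many computations end in a linear system
\begin{equation}
Ax=b,\qquad A\in\R^{n\times n},
\end{equation}
whose matrix is an expectation that can be sampled but not evaluated. The Bellman equation of a simulated Markov chain is one example, and the moment equations of a linear statistical model are another. Given independent copies $\hat A_1,\dots,\hat A_N$ of a random matrix $\hat A$ with mean $A$, one normally forms their average $\bar A$ and reports $\bar A^{-1}b$.

Etter and Ying \cite{EY20,EY21} asked whether this naive solution can be made more accurate. Their method, \emph{operator shifting}, replaces $\bar A^{-1}$ by $\bar A^{-1}-\beta\hat K$, most simply with $\hat K=\bar A^{-1}$. For positive definite matrices the best $\beta$ is positive \cite{EY20}. For general matrices it is nonnegative if the noise is symmetric, the right-hand side is isotropic, and error is measured in the residual norm, and none of these three conditions can be dropped \cite{EY21}. These results identify a direction of improvement. They leave open how large the improvement can be, and whether the counterexamples reflect a limitation of shifting or a real difficulty of general matrices.

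To make this question quantitative, suppose that the noise has \emph{relative variance} at most $\sigma^2$:
\begin{equation}\label{eq:relvar}
\E\|(\hat A-A)v\|^2\le\sigma^2\|Av\|^2\qquad\text{for all }v\in\R^n.
\end{equation}
For fixed $n$ and $N\to\infty$, the vector $\sqrt N(A\bar A^{-1}b-b)$ has a Gaussian limit. Condition \eqref{eq:relvar} says exactly that this limit has second moment at most $\sigma^2$ for every unit vector $b$. One would therefore like a squared residual of $\sigma^2/N$. We will see that in the worst case the naive solution does not reach this rate, or even a small constant error, until $N$ is of order $\sigma^2n$. Our main result is that a different estimator reaches it when $N$ is of order $\sigma^2\log n$, and that no estimator does so earlier.

\subsection{Operator Lifting}\label{sec:lifting}

We allow the right-hand side to be noisy too, so the data are pairs $(\hat A_i,\hat b_i)$. Fix an integer $t\ge1$, the \emph{order} of the lift. Split the data into $K=3t$ batches of size $q=N/K$; we assume that $K$ divides $N$. Let $(A_m,b_m)$ be the average of batch $m\in[K]=\{1,\dots,K\}$.

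Introduce one unknown vector $x_S\in\R^n$ for each $t$-element set $S\subset[K]$, and solve
\begin{equation}\label{eq:lift}
\min_{(x_S)}\ \sum_{\substack{T\subset[K]\\|T|=t+1}}\Big\|\sum_{m\in T}\big(A_m\,x_{T\setminus\{m\}}-b_m\big)\Big\|^2 .
\end{equation}
If there are several minimizers, take the one of least norm. The \emph{lifted solution} is
\begin{equation}
\tilde x=\avg_{|S|=t}x_S,
\end{equation}
where $\avg$ denotes the uniform average. For $t=1$ there are three unknown vectors, and the three equations are $A_mx_{\{k\}}+A_kx_{\{m\}}=b_m+b_k$ for $m<k$.

One should think of $x_S$ as a solution computed from the batches in $S$. In \eqref{eq:lift}, the matrix $A_m$ is applied only to solutions whose index set omits $m$, so the noise of a batch should never multiply itself. Nothing in \eqref{eq:lift} explicitly prevents $x_S$ from depending on the other batches. We will prove that the equations force this, up to an error that is exponentially small in $t$.

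The method uses no initial guess, regularization parameter or noise model. When $b$ is known exactly, $\tilde x=\tilde Gb$ for a matrix $\tilde G$ that does not depend on $b$, so lifting also gives an estimate of $A^{-1}$.

\begin{theorem}[Informal]
Assume \eqref{eq:relvar}, let $b$ be known, and take $t=\lceil\log(3n/\delta)\rceil$. If $N\ge1500\,\sigma^2t$, then outside an event of probability $\delta$ the lifted solution has mean squared residual at most $(1+5\sigma^2/N)(1+\sqrt\delta)^2\sigma^2\|b\|^2/N$. Every estimator needs $N\gtrsim\sigma^2\log n$ to guarantee a small residual, and every estimator that is a function of $\bar A$ needs $N\gtrsim\sigma^2n$.
\end{theorem}

\subsection{Novel Contributions and Paper Overview}

We answer three questions.
\begin{enumerate}
\item Can a general noisy system be solved accurately from few samples, without noise symmetry, isotropy or any control of the condition number?
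\item How many samples does any method need, and what is the smallest possible error?
\item Can the same accuracy be obtained by post-processing the averaged matrix?
\end{enumerate}
Section \ref{sec:theory} answers the first question by expanding the error of the lifted solution into uncorrelated mean-zero terms and an exponentially small remainder. The expansion holds under a condition weaker than \eqref{eq:relvar} and gives bounds in all the norms considered in \cite{EY21}. Section \ref{sec:lower} constructs the adversarial examples needed for the other two questions. Section \ref{sec:main} combines these into the main theorem, Theorem \ref{thm:main}. Section \ref{sec:markov} treats Markov chains.

\section{Related Work}

The problem, the residual norm and the normalization of the noise come from \cite{EY21}. Tang, Ying and Zhu \cite{TYZ} study the scalar shift for policy evaluation with a fixed reward. They obtain a relative improvement of order $1/N$ by a second-order expansion. These works, like that of James and Stein \cite{JS}, compare an estimator with the naive one on a given instance. We study worst-case error instead, and we do not claim that lifting is better on every instance. We also need batch averages of the data, whereas \cite{EY21} starts from one noisy matrix and a model for its noise.

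The closest methods are higher-order bias corrections based on U-statistics. These include the higher-order influence functions of Robins, Li, Tchetgen and van der Vaart \cite{RLTV}, the expansion of Zhou, Li and Zhang \cite{ZLZ}, and the recent cross-fitted estimator of Chang and Kuchibhotla \cite{CK} for smooth functionals of a mean in a Banach space. The series $\sum_j\xi_j$ in Theorem \ref{thm:expansion} is the degenerate U-statistic expansion that these methods approximate, specialized to matrix inversion, and we claim no novelty for it. They approximate it by a Taylor expansion around a pilot estimate, which must be close to the truth in a norm in which the functional is smooth. For inversion the natural requirement is a matrix $X$ with $\|AX-I\|$ small in operator norm. Under \eqref{eq:relvar}, no such $X$ can in general be found from $o(\sigma^2n)$ samples (Remark \ref{rem:pilot}). Our contribution is a way to obtain the series with no pilot. The idea of preventing an observation from interacting with itself also underlies jackknife instrumental variables \cite{AIK}. For jackknife corrections of general estimating equations, Lin et al.\ \cite{Lin} prove asymptotic normality when $N$ is somewhat larger than $n^{3/2}$.

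Averaged stochastic approximation \cite{PJ,MLWBJ} attains the asymptotic covariance of the naive solution, and has finite-sample guarantees. It requires the spectrum of $A$ to lie in a known half-plane, and the number of samples needed depends on the conditioning of $A$. Matrix concentration inequalities \cite{Tropp} and their heavy-tailed versions \cite{Minsker} give a logarithmic dependence on $n$. For the relative noise $\hat Y=\hat AA^{-1}-I$, however, they require bounds on both $\E\hat Y^T\hat Y$ and $\E\hat Y\hat Y^T$. Condition \eqref{eq:relvar} bounds only the first, and the second can be $n$ times larger. Moreover $\hat Y$ is not observed, so it cannot simply be truncated.

Finally, Lemma \ref{lem:U} is a quantitative form of the classical fact that set-inclusion matrices have full rank \cite{Gottlieb,Kantor}. Matrices indexed by subsets are used for a different purpose in the Kikuchi hierarchy \cite{WEM}. We are not aware of an earlier use of the system \eqref{eq:lift}.

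\section{Theoretical Guarantees}\label{sec:theory}

Let $(\hat A_i,\hat b_i)$, $i\le N$, be independent copies of a pair $(\hat A,\hat b)$ with finite second moments. The entries of the pair may be dependent, and $\hat A$ may be singular. With $x=A^{-1}b$, put
\begin{equation}
\hat Y=\hat AA^{-1}-I,\qquad \hat r=\hat b-\hat Ax,\qquad \Sigma=\E\,\hat r\hat r^T,\qquad \cT(Q)=\E\,\hat YQ\hat Y^T .
\end{equation}
The linear map $\cT$ preserves the L\"owner order $\preceq$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\E[Z;\cG]$ for $\E[Z\mathbf 1_{\cG}]$.

\subsection{Conditions}\label{sec:conditions}

We use two conditions.
\begin{enumerate}
\item \textbf{Mean-Zero Noise}: $\E\hat A=A$ is nonsingular and $\E\hat b=b$.
\item \textbf{Mean-Square Growth}: there are $\sigma>0$ and $D\ge1$ such that independent copies of $\hat Y$ satisfy
\begin{equation}\label{eq:growth}
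\E\|\hat Y_1\cdots\hat Y_j\|_F^2=\tr\cT^j(I)\le D\sigma^{2j}\qquad\text{for all }j\ge1.
\end{equation}
\end{enumerate}
The relative variance bound \eqref{eq:relvar} is equivalent to $\E\hat Y^T\hat Y\preceq\sigma^2I$. It gives
\begin{equation}\label{eq:trace}
\tr\cT(Q)\le\sigma^2\tr Q\qquad\text{for }Q\succeq0,
\end{equation}
and so implies \eqref{eq:growth} with $D=n$. More generally, if $\E\hat Y^TW\hat Y\preceq\sigma^2W$ for some positive definite $W$, which need not be known, then \eqref{eq:growth} holds with $D=n\operatorname{cond}(W)$. Every $\sigma^2$ larger than the spectral radius of $\cT$ is allowed for some $D$, and the number of samples needed will depend on $D$ only through $\log D$.

\subsection{Proof}

\begin{theorem}\label{thm:expansion}
Assume the conditions of Section \ref{sec:conditions}, and suppose that
\begin{equation}\label{eq:eta}
\eta\equiv3D\Big(\frac{192\,t\,\sigma^2}{N}\Big)^{t/2}<1.
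\end{equation}
There is an event $\cG$, depending only on the sampled matrices, with $\Pb(\cG)\ge1-\eta$, on which \eqref{eq:lift} has a unique minimizer. The lifted solution satisfies
\begin{equation}
A\tilde x-b=\xi_1+\dots+\xi_t+\rho,\qquad \xi_1=\frac1N\sum_{i=1}^N(\hat b_i-\hat A_ix),
\end{equation}
where the random vectors $\xi_j$ have mean zero and are mutually uncorrelated, and
\begin{equation}\label{eq:bounds}
\E\,\xi_j\xi_j^T\preceq\Big(\frac jN\Big)^j\cT^{j-1}(\Sigma),\qquad
\E\big[\|\rho\|^2;\cG\big]\le\eta\,\frac{\tr\Sigma}{N}.
\end{equation}
In particular, for $\delta\in(0,1)$, the choices $t=\lceil\log(3D/\delta)\rceil$ and $N\ge1500\,\sigma^2t$ give $\eta\le\delta$.
\end{theorem}

The last statement follows from $192/1500<e^{-2}$. To prove the rest, we write the lifted system as the sum of a noiseless operator and a noise operator, and observe that the two commute.

Let $Y_m=A_mA^{-1}-I$ and $r_m=b_m-A_mx$, and put $s^2=\sigma^2/q=3t\sigma^2/N$. Then
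\begin{equation}\label{eq:s}
\eta=3D(8s)^t,\qquad\text{and hence}\qquad s<1/8.
\end{equation}
The pairs $(Y_m,r_m)$ are independent and have mean zero, with $\E Y_mQY_m^T=\cT(Q)/q$ and $\E r_mr_m^T=\Sigma/q$. For distinct $m_1,\dots,m_j$ it follows that
\begin{equation}\label{eq:products}
\E\|Y_{m_1}\cdots Y_{m_j}\|_F^2\le Ds^{2j},\qquad
\operatorname{Cov}(Y_{m_1}\cdots Y_{m_{j-1}}r_{m_j})=q^{-j}\cT^{j-1}(\Sigma).
\end{equation}

Let $H_a$ be the space of functions from the $a$-element subsets of $[K]$ to $\R^n$, with norm $\|f\|^2=\avg_{|S|=a}\|f(S)\|^2$. For each $a<K$, define $\sU,\sY:H_a\to H_{a+1}$ by
\begin{equation}
(\sU f)(T)=\avg_{m\in T}f(T\setminus\{m\}),\qquad(\sY f)(T)=\avg_{m\in T}Y_mf(T\setminus\{m\}).
\end{equation}
Deleting a uniform element from a uniform set leaves a uniform set. Thus $\sU$ preserves the average of a function, and $\|\sU\|\le1$ by convexity. Both $(\sU\sY f)(T)$ and $(\sY\sU f)(T)$ equal the average of $Y_mf(T\setminus\{m,k\})$ over ordered pairs of distinct $m,k\in T$. So $\sU$ and $\sY$ commute, and the operators
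\begin{equation}
\sL=\sU+\sY,\qquad\sW=\sum_{j=0}^{t-1}\sU^{t-1-j}(-\sY)^j
\end{equation}
satisfy
\begin{equation}\label{eq:factor}
\sW\sL=\sL\sW=\sU^t-(-\sY)^t.
\end{equation}
We use this identity twice. On $H_t$ it shows that the lifted system is stable, and on $H_1$ it produces an almost exact solution. The next two lemmas bound the two terms on its right side.

\begin{lemma}\label{lem:U}
Every $f\in H_t$ satisfies $\|\sU^tf\|\ge4^{-t}\|f\|$.
\end{lemma}

\begin{proof}
For $|T|=2t$ we have $(\sU^tf)(T)=\binom{2t}{t}^{-1}\sum_{S\subset T}f(S)$. Let $S,S'$ be $t$-element sets with $|S\cap S'|=i$. Then $T$ contains both exactly when its complement, which has $t$ elements, lies among the $t+i$ points outside $S\cup S'$. By Vandermonde's identity, the number of such $T$ is $\binom{t+i}{t}=\sum_{a=0}^t\binom ta\binom ia$. Since $\binom ia$ counts the $a$-element subsets of $S\cap S'$, expanding the squares gives
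\[
\sum_{|T|=2t}\Big\|\sum_{S\subset T}f(S)\Big\|^2
=\sum_{a=0}^t\binom ta\sum_{|J|=a}\Big\|\sum_{S\supset J}f(S)\Big\|^2
\ge\sum_{|S|=t}\|f(S)\|^2,
\]
where we kept only the term $a=t$. It remains to use $\binom{3t}{2t}=\binom{3t}{t}$ and $\binom{2t}{t}\le4^t$.
\end{proof}

For $J\subset[K]$, let $Y_J$ be the average of $Y_{m_1}\cdots Y_{m_j}$ over all orderings $(m_1,\dots,m_j)$ of $J$, and let $\Phi_j=\avg_{|J|=j}\|Y_J\|_F^2$. By convexity and \eqref{eq:products},
\begin{equation}\label{eq:Phi}
\E\Phi_j\le Ds^{2j}.
\end{equation}

\begin{lemma}\label{lem:Y}
If $a\le t+1$, $j\ge1$ and $a+j\le2t$, then every $f\in H_a$ satisfies $\|\sY^jf\|^2\le2^j\Phi_j\|f\|^2$.
\end{lemma}

\begin{proof}
We have $(\sY^jf)(T)=\avg_{J\subset T,\,|J|=j}Y_Jf(T\setminus J)$. By convexity,
\[
\|\sY^jf\|^2\le\avg_{|S|=a}\Big(\|f(S)\|^2\avg_{|J|=j,\ J\cap S=\emptyset}\|Y_J\|_F^2\Big).
\]
The sets $J$ disjoint from a given $S$ form a fraction $\prod_{i=0}^{j-1}\frac{K-a-i}{K-i}$ of all $j$-element sets. Each factor is at least $1/2$, because $K-a-i\ge t+1\ge a$. The inner average is therefore at most $2^j\Phi_j$.
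\end{proof}

The norm of $\sY$ itself may be very large. What Lemma \ref{lem:Y} uses is that no batch occurs twice in any term of $\sY^j$. As a result the factor $D$ is paid only once, and the high powers of $\sY$ are small.

\begin{proof}[Proof of Theorem \ref{thm:expansion}]
\emph{Step 1: change of variables.} Put $f(S)=A(x_S-x)$. Then $A_mx_S-b_m=(I+Y_m)f(S)-r_m$. Regard $r=(r_m)$ as an element of $H_1$, so that $(\sU^tr)(T)=\avg_{m\in T}r_m$. Up to a constant factor, \eqref{eq:lift} is the problem
\begin{equation}\label{eq:ls}
\min_{f\in H_t}\|\sL f-\sU^tr\|^2 .
\end{equation}
If $\hat f$ corresponds to the chosen minimizer, then $A\tilde x-b=\avg_S\hat f(S)$.

\emph{Step 2: stability.} Put $\Lambda=\sqrt{D/\eta}>1$ and
\[
\cG=\big\{\Phi_j\le\Lambda^2(2s^2)^j\text{ for }j=1,\dots,t\big\}.
\]
By \eqref{eq:Phi} and Markov's inequality, $\cG$ fails with probability at most $\eta\sum_{j\ge1}2^{-j}=\eta$. On $\cG$, Lemma \ref{lem:Y} gives $\|\sY^j\|\le\Lambda(2s)^j$, on $H_t$ for $j\le t$ and on $H_{t+1}$ for $j\le t-1$. By \eqref{eq:s},
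\[
\|\sW\|_{H_{t+1}\to H_{2t}}\le\Lambda\sum_{j\ge0}4^{-j}=\tfrac43\Lambda,\qquad
\|\sY^t\|_{H_t\to H_{2t}}\le4^{-t}\Lambda\frac{\eta}{3D}=\frac{4^{-t}}{3\Lambda}\le\frac{4^{-t}}3 .
\]
Together with \eqref{eq:factor} and Lemma \ref{lem:U}, this gives $\frac23\,4^{-t}\|f\|\le\|\sW\sL f\|\le\frac43\Lambda\|\sL f\|$. Thus on $\cG$,
\begin{equation}\label{eq:stable}
\|f\|\le2\Lambda4^t\,\|\sL f\|\qquad\text{for all }f\in H_t.
\end{equation}
In particular, the minimizer is unique on $\cG$.

\emph{Step 3: an almost exact solution.} Let $f^\circ=\sW r\in H_t$ and $\rho=\avg_S(\hat f-f^\circ)(S)$. By \eqref{eq:factor}, $\sU^tr-\sL f^\circ=(-\sY)^tr$. Since $\hat f$ solves \eqref{eq:ls}, the vector $\sL(\hat f-f^\circ)$ is the orthogonal projection of $(-\sY)^tr$ onto the range of $\sL$. By \eqref{eq:stable}, on $\cG$,
\[
\|\rho\|\le\|\hat f-f^\circ\|\le2\Lambda4^t\|\sY^tr\|.
\]
Convexity, \eqref{eq:products} and $\Sigma\preceq(\tr\Sigma)I$ give $\E\|\sY^tr\|^2\le q^{-t-1}\tr\cT^t(\Sigma)\le Ds^{2t}\tr\Sigma/q$. Since $D^2(4s)^{2t}=4^{-t}\eta^2/9$ and $1/q=3t/N$,
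\[
\E\big[\|\rho\|^2;\cG\big]\le\frac{4D^2(4s)^{2t}}{\eta}\cdot\frac{3t\tr\Sigma}{N}
=\frac{4t}{3\cdot4^t}\,\eta\,\frac{\tr\Sigma}N\le\eta\,\frac{\tr\Sigma}N .
\]

\emph{Step 4: the main terms.} For $|J|=j\ge1$, let $w_J=(\sY^{j-1}r)(J)$. This is the average of $Y_{m_1}\cdots Y_{m_{j-1}}r_{m_j}$ over the orderings of $J$. Because $\sU$ preserves averages,
\[
\avg_Sf^\circ(S)=\sum_{j=1}^t\xi_j,\qquad\xi_j\equiv(-1)^{j-1}\avg_{|J|=j}w_J,
\]
and $\xi_1$ has the stated form. The vector $w_J$ depends only on the batches in $J$, and it is linear in $(Y_m,r_m)$ for each $m\in J$. Hence $\E w_J=0$. If $J\ne J'$, integrating first over a batch that belongs to exactly one of the two sets shows that $\E w_Jw_{J'}^T=0$. So the $\xi_j$ are uncorrelated. By convexity and \eqref{eq:products}, $\E w_Jw_J^T\preceq q^{-j}\cT^{j-1}(\Sigma)$. Therefore
\[
\E\,\xi_j\xi_j^T\preceq\binom Kj^{-1}q^{-j}\,\cT^{j-1}(\Sigma)\preceq\Big(\frac{j}{Kq}\Big)^j\cT^{j-1}(\Sigma),
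\]
which completes the proof because $Kq=N$.
\end{proof}

\begin{corollary}[Residual norm]\label{cor:residual}
Assume mean-zero noise and \eqref{eq:relvar}, and let \eqref{eq:eta} hold with $D=n$. Then
\begin{equation}
\E\big[\|A\tilde x-b\|^2;\cG\big]\le\Big(1+\frac{5\sigma^2}N\Big)(1+\sqrt\eta)^2\,\frac{\tr\Sigma}N .
\end{equation}
If $b$ is known exactly, then $\tr\Sigma=\E\|\hat Yb\|^2\le\sigma^2\|b\|^2$.
\end{corollary}

\begin{proof}
By \eqref{eq:trace} and \eqref{eq:bounds}, $\E\|\xi_j\|^2\le c_j\tr\Sigma/N$ with $c_j=j^j(\sigma^2/N)^{j-1}$. We have $c_1=1$, $c_2=4\sigma^2/N$, and $c_{j+1}/c_j\le e\,t\,\sigma^2/N\le e/192$ for $j<t$. Thus $\sum_{j\le t}c_j\le1+5\sigma^2/N$. Now add the remainder by Minkowski's inequality. If $\hat b=b$, then $\hat r=-\hat Yb$.
\end{proof}

The norms studied in \cite{EY21} are $\|X\|_{B,R}^2=\tr(RX^TBX)$ for $B,R\succeq0$. Here $B$ weights the error and $R$ is the second moment of the right-hand side. One estimator and one event serve for all of them.

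\begin{corollary}[General norms]\label{cor:norms}
In the setting of Theorem \ref{thm:expansion}, let $\tilde G$ be the lifted estimate of $A^{-1}$. For all $B,R\succeq0$, with $C=A^{-T}BA^{-1}$,
\[
\E\big[\|\tilde G-A^{-1}\|_{B,R}^2;\cG\big]^{1/2}
\le\Big(\sum_{j=1}^t\Big(\frac jN\Big)^j\tr\big(C\,\cT^j(R)\big)\Big)^{1/2}
+\Big(\frac{\eta\,\|C\|\tr\cT(R)}N\Big)^{1/2}.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:expansion} with $b$ equal to each column of $R^{1/2}$, for which $\Sigma=\cT(bb^T)$. Sum over the columns and use Minkowski's inequality.
\end{proof}

\begin{remark}[Cost]
Problem \eqref{eq:lift} has $n\binom{3t}{t}\le n(27/4)^t$ unknowns and fewer than twice as many equations. For $t=\lceil\log(3D/\delta)\rceil$ this is at most $7n(3D/\delta)^2$ unknowns, so the arithmetic cost is polynomial in $N$, $n$ and $D/\delta$. With more data a bounded order is enough. If $N\ge\sigma^2D^\alpha$ for a fixed $\alpha>0$, then any fixed $t>2/\alpha$ gives $\eta\to0$ as $D\to\infty$, and the lifted system has $O(n)$ unknowns.
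\end{remark}

\section{The Necessity of Conditions}\label{sec:lower}

We now show that the sample size and the error in Corollary \ref{cor:residual} are optimal, and that the averaged matrix does not contain enough information to attain them.

In this section and the next, $\sigma\ge1$ and the right-hand side is known. Let $\cC(n,\sigma)$ be the set of laws of $\hat A$ that have a nonsingular mean and satisfy \eqref{eq:relvar}. The loss $\ell$ is either of
\begin{equation}\label{eq:loss}
\|Az-b\|^2\quad\text{for a given unit vector }b,\qquad\text{or}\qquad\frac1n\|AX-I\|_F^2,
\end{equation}
where $z$ estimates $A^{-1}b$ and $X$ estimates $A^{-1}$. The second is the isotropic residual error of \cite{EY21}. Every statement about $\ell$ holds for both losses. The class $\cC(n,\sigma)$ is invariant under left multiplication by orthogonal matrices, so in proving a lower bound we may choose $b$. Estimators may be randomized and may know $\sigma$.

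\subsection{Outlier Masking and the Necessity of the Logarithm}

Etter and Ying \cite[Section 4.2]{EY21} use outliers to change the sign of the optimal shift. We use them to make a large diagonal entry look like a small one. Put $M=2+2\sqrt n$.

\begin{lemma}\label{lem:mask}
Let $\alpha_1,\dots,\alpha_N$ be independent copies of a random variable $\alpha$ with mean $M$ and variance at most $\sigma^2M^2$. Let $\phi$ be a statistic on $\R^N$, and put $\pi=\Pb(\phi(\alpha_1,\dots,\alpha_N)=\phi(1,\dots,1))$. Suppose that on diagonal data an estimator depends only on the values of $\phi$ at the $n$ diagonal positions. Then for some law in $\cC(n,\sigma)$, with independent diagonal entries each distributed as $\alpha$ or equal to $1$,
\[
\Pb(\ell\le1/16)\le2e^{-n\pi/16}.
\]
\end{lemma}

\begin{proof}
Choose the law at random. Independently declare each index \emph{noisy} with probability $1/4$ and \emph{clean} otherwise. Let $\hat A$ be diagonal, with entry $1$ at the clean indices and independent copies of $\alpha$ at the noisy ones. Each such law lies in $\cC(n,\sigma)$. For the first loss take $b=n^{-1/2}(1,\dots,1)^T$ and $y_i=\sqrt n\,z_i$. For the second take $y_i=X_{ii}$. In both cases $\ell\ge n^{-1}\sum_i(A_{ii}y_i-1)^2$.

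Let $J$ be the set of indices at which the statistic equals $\phi(1,\dots,1)$ and $y_i\ge1/2$. Suppose that $\ell\le1/16$. Then $J$ contains no noisy index, since $(M/2-1)^2=n$. Also, at most $n/4$ clean indices have $y_i<1/2$. By Hoeffding's inequality there are at least $n/2$ clean indices, except with probability $e^{-n/8}$. Hence
\[
\Pb(\ell\le1/16)\le e^{-n/8}+\Pb\big(|J|\ge n/4\text{ and every index in $J$ is clean}\big).
\]
Condition on the $n$ statistics and on any randomness of the estimator. This fixes $J$. The labels remain independent, and by Bayes' rule each index in $J$ is noisy with probability $\pi/(3+\pi)\ge\pi/4$. The last term is thus at most $(1-\pi/4)^{n/4}\le e^{-n\pi/16}$. The claimed bound holds on average over the laws, so it holds for one of them.
\end{proof}

\begin{proposition}\label{prop:log}
For every estimator there is a law in $\cC(n,\sigma)$ under which
\[
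\Pb(\ell\le1/16)\le2\exp\big(-ne^{-N/\sigma^2}/16\big).
\]
\end{proposition}

\begin{proof}
Let $\phi$ be the identity and $p=1/(1+\sigma^2)$. Let $\alpha=1+(M-1)/p$ with probability $p$, and $\alpha=1$ otherwise. Its mean is $M$ and its variance is $\sigma^2(M-1)^2$. Apply Lemma \ref{lem:mask} with $\pi=(1+\sigma^{-2})^{-N}\ge e^{-N/\sigma^2}$.
\end{proof}

The same variable explains why Theorem \ref{thm:expansion} needs an exceptional event. Consider the output of an estimator when every sample equals $I$. If it is almost surely zero, the loss is $1$ under the noiseless law $\hat A=I$. Otherwise the expected loss under $\hat A=\alpha I$ tends to infinity as we let $M\to\infty$. So no estimator has worst-case expected loss below $1$, for any $N$.

\subsection{The Insufficiency of the Averaged Matrix}

\begin{proposition}\label{prop:mean}
Let $N\ge2\sigma^2$. For every estimator that depends on the data only through $\bar A$, there is a law in $\cC(n,\sigma)$, symmetric about its mean, under which
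\[
\Pb(\ell\le1/16)\le2\exp\big(-n\sigma^2/(64N)\big).
\]
\end{proposition}

\begin{proof}
Let $\phi$ be the sample mean and $p=\sigma^2/N^2$. Let $\alpha=M\pm N(M-1)$ with probability $p/2$ each, and $\alpha=M$ otherwise. Its variance is $\sigma^2(M-1)^2$. The sample mean equals $1$ if exactly one outlier occurs and it has the minus sign. So $\pi\ge\frac{Np}2(1-p)^{N-1}\ge\frac{Np}{2}(1-Np)\ge\sigma^2/(4N)$, and Lemma \ref{lem:mask} applies.
\end{proof}

For the second loss in \eqref{eq:loss}, this example has symmetric noise, an isotropic right-hand side and the residual norm, as required in \cite{EY21}.

A polynomial gap between scalar shifting and lifting remains even if the noise is Gaussian and $\beta$ is chosen with knowledge of $A$. Let $n=p+2$, and let $g$ be a standard Gaussian vector in the span of $e_2,\dots,e_{n-1}$. Take $A=I$, $b=e_n$ and
\begin{equation}
\hat A=I+\sigma\big(e_1g^T+p^{-1/2}g\,e_n^T\big).
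\end{equation}
Then $\E\|(\hat A-A)v\|^2=\sigma^2(v_2^2+\dots+v_n^2)$, so \eqref{eq:relvar} holds. Since $(\bar A-I)^3=0$,
\[
\bar A^{-1}b=e_n-\sigma p^{-1/2}\bar g+\tau e_1,\qquad\tau=\sigma^2p^{-1/2}\|\bar g\|^2,
\]
where $\bar g$ is the average of the $N$ copies of $g$. For every $\beta\in\R$,
\begin{equation}
\|(1-\beta)A\bar A^{-1}b-b\|^2\ge\beta^2+(1-\beta)^2\tau^2\ge\frac{\tau^2}{1+\tau^2}.
\end{equation}
As $N\|\bar g\|^2$ has the $\chi^2_p$ law, $\tau=(1+o(1))\sigma^2\sqrt n/N$ in probability. If $N=o(\sigma^2\sqrt n)$, the best scalar shift therefore has loss tending to $1$, which is the loss of the estimate $0$.

\subsection{Optimality of the Leading Constant}

\begin{proposition}\label{prop:constant}
Let $n\ge2$, $N\ge\sigma^2$ and $0<\kappa<1$. Every estimator satisfies
\[
\inf_{\cC(n,\sigma)}\Pb\Big(\ell\le(1-\kappa)\,\frac{n-1}n\cdot\frac{\sigma^2}{N+\sigma^2}\Big)\le\frac{8}{\kappa^2(n-1)}.
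\]
\end{proposition}

\begin{proof}
For the first loss take $(p,p')=(1,n-1)$ and $b=e_1$. For the second take $(p,p')=(n-1,1)$. Let
\[
A=\begin{pmatrix}I_p&0\\V&I_{p'}\end{pmatrix},
\]
and obtain $\hat A$ by adding independent $\mathcal N(0,\sigma^2/p')$ noise to the entries of $V$. Then $\E\|(\hat A-A)v\|^2=\sigma^2(v_1^2+\dots+v_p^2)\le\sigma^2\|Av\|^2$. Let $X_1$ and $X_2$ be the upper and lower blocks of the first $p$ columns of the estimate. For both losses,
\[
\ell\ge\frac{n-1}{n}\cdot\frac\Delta p,\qquad\Delta=\|X_1-I\|_F^2+\|VX_1+X_2\|_F^2 .
\]

Give the entries of $V$ independent, identical, centered Gaussian priors. Given the data they are independent Gaussians with a common variance $u/p'$, where $u$ increases to $\sigma^2/N\le1$ as the prior variance grows. Condition on the data and on the estimate, and let $\lambda_1,\dots,\lambda_p$ be the singular values of $X_1$. Since $\tr X_1\le\sum_i\lambda_i$, we have $\|X_1-I\|_F^2\ge\sum_i(1-\lambda_i)^2$. Anderson's inequality \cite{Anderson} states that translating a centered Gaussian vector cannot increase its probability of lying in a given symmetric convex set. It follows that $\Delta$ is stochastically at least
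\[
\sum_{i=1}^p\big((1-\lambda_i)^2+u\lambda_i^2\chi_i\big),
\]
where the $\chi_i$ are independent with law $\chi^2_{p'}/p'$. Replacing each $\lambda_i$ by $\min(\lambda_i,1)$ only decreases this sum. The resulting sum has mean at least $pu/(1+u)$ and variance at most $2pu^2/p'$. By Chebyshev's inequality, for every $\kappa'\in(0,1)$,
\[
\Pb\Big(\frac\Delta p\le(1-\kappa')\frac u{1+u}\Big)\le\frac{2(1+u)^2}{\kappa'^2\,pp'}\le\frac8{\kappa'^2(n-1)}.
\]
Fix $\kappa'<\kappa$. For a large enough prior variance, the threshold here exceeds $(1-\kappa)\sigma^2/(N+\sigma^2)$. An infimum over $V$ is at most an average over $V$, so letting $\kappa'\uparrow\kappa$ finishes the proof.
\end{proof}

\begin{remark}[No pilot exists]\label{rem:pilot}
In this example with $p=n-1$, the bound $\|AX-I\|\le1/2$ implies $\|X_1^{-1}\|\le2$ and $\|V+X_2X_1^{-1}\|\le1$. By Anderson's inequality, the latter has posterior probability at most $\Pb(u\chi^2_{n-1}\le1)$. For a diffuse prior this tends to zero when $N=o(\sigma^2n)$. Lifting thus solves each fixed system accurately at sample sizes for which no method can guarantee an approximate inverse in operator norm.
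\end{remark}

\section{Main Theorem}\label{sec:main}

Let $N^*(n,\sigma,\varepsilon)$ be the least $N$ for which some estimator has $\Pb(\ell\le\varepsilon)\ge3/4$ under every law in $\cC(n,\sigma)$. Define $N^*_{\rm avg}(n,\sigma,\varepsilon)$ in the same way, allowing only estimators that are functions of $\bar A$. Finally, define the minimax risk outside an event of probability $1/n$ by
\[
\mathcal R(n,\sigma,N)=\inf_{\text{estimators}}\ \sup_{\cC(n,\sigma)}\ \inf_{\cG:\,\Pb(\cG)\ge1-1/n}\E[\ell;\cG].
\]

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\sigma\ge1$, $n\ge256$ and $0<\varepsilon\le1/16$. For both losses in \eqref{eq:loss}, up to absolute constant factors,
\begin{equation}
N^*(n,\sigma,\varepsilon)\asymp\sigma^2\Big(\log n+\frac1\varepsilon\Big),\qquad
N^*_{\rm avg}(n,\sigma,\varepsilon)\asymp\sigma^2\Big(n+\frac1\varepsilon\Big).
\end{equation}
Moreover, let $t=\lceil\log(3n^2)\rceil$. As $n\to\infty$, uniformly over $\sigma\ge1$ and multiples $N\ge1500\,\sigma^2t$ of $3t$,
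\begin{equation}\label{eq:sharp}
\mathcal R(n,\sigma,N)=(1+o(1))\frac{\sigma^2}N .
\end{equation}
Operator lifting attains the upper bounds on $N^*$ and $\mathcal R$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The event $\cG$ in Corollary \ref{cor:residual} does not depend on $b$. Averaging over $b=e_1,\dots,e_n$ shows that the corollary covers the second loss as well as the first. With $\delta=1/n$ it gives the upper bound in \eqref{eq:sharp}. With $\delta=1/8$, $t=\lceil\log(24n)\rceil$ and $N\ge1500\,\sigma^2t$, it gives $\E[\ell;\cG]\le2\sigma^2/N$. Hence $\Pb(\ell>\varepsilon)\le1/8+2\sigma^2/(N\varepsilon)$, which is at most $1/4$ once $N\ge16\sigma^2/\varepsilon$. Rounding $N$ up to a multiple of $3t$ proves the bound on $N^*$.

For $N^*_{\rm avg}$ use the naive solution. The matrix $\bar Y=\bar AA^{-1}-I$ satisfies $\E\|\bar Y\|_F^2\le n\sigma^2/N$, so $\|\bar Y\|\le1/2$ except with probability $4n\sigma^2/N$. On that event $A\bar A^{-1}-I=-(I+\bar Y)^{-1}\bar Y$, and therefore $\E[\ell;\|\bar Y\|\le1/2]\le4\sigma^2/N$. Any $N\ge32\sigma^2\max(n,1/\varepsilon)$ suffices.

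\emph{Lower bounds.} Suppose that an estimator has $\Pb(\ell\le\varepsilon)\ge3/4$ throughout $\cC(n,\sigma)$. Since $2/e<3/4$, Proposition \ref{prop:log} gives
\[
N\ge\sigma^2\log(n/16)\ge\tfrac12\sigma^2\log n\ge2\sigma^2 .
\]
Proposition \ref{prop:constant} with $\kappa=1/2$ then gives $\varepsilon\ge\sigma^2/(4N)$. If the estimator is a function of $\bar A$, Proposition \ref{prop:mean} also gives $N\ge\sigma^2n/64$.

Finally, for any $c>0$ and any $\cG$ of probability at least $1-1/n$, we have $\E[\ell;\cG]\ge c\,(1-1/n-\Pb(\ell\le c))$. Take $c$ to be the threshold in Proposition \ref{prop:constant} with $\kappa=n^{-1/4}$. Since $\sigma^2/N\to0$, this proves the lower bound in \eqref{eq:sharp}.
\end{proof}

\section{Application to Markov Chains}\label{sec:markov}

The experiments in \cite{EY21} concern the Bellman equation. Here $A=I-\gamma P$ for a stochastic matrix $P$ and a discount $\gamma\in(0,1)$, and each sample records one transition out of every state. Put $h=1/(1-\gamma)$.

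This problem shows why we stated Theorem \ref{thm:expansion} under \eqref{eq:growth}. Suppose that states $1$ and $2$ are absorbing and every other state jumps to one of them with equal probability. Then $\E\|\hat Ye_1\|^2=(n-2)\gamma^2h^2/4$, so the relative variance grows with the number of states. The mean-square growth rate does not. We prove this by the total variance argument familiar in reinforcement learning \cite{AMK,LWCC}.

\begin{proposition}
Let $\hat P$ be any random stochastic matrix with mean $P$, with possibly dependent rows, and let $\hat A=I-\gamma\hat P$. Then \eqref{eq:growth} holds with $\sigma^2=2h$ and $D=nh$.
\end{proposition}

\begin{proof}
Inequalities, products and square roots of vectors are taken entrywise. The matrix $G=A^{-1}=\sum_{k\ge0}\gamma^kP^k$ has row sums $h$ and is entrywise at least $I$. For a random matrix $X$, let $d(X)$ be the vector of expected squared norms of its rows, and put $\mu(X)=\|G\,d(X)\|_\infty$.

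Let $X$ be independent of $\hat P$, and put $V=GX$. Then $\gamma PV=V-X$ and $\hat YX=-\gamma(\hat P-P)V$. By Jensen's inequality and the Cauchy--Schwarz inequality,
\[
d(\hat YX)\le\gamma^2P\,d(V)-d(V-X)\le-A\,d(V)+2\sqrt{d(X)\,d(V)}.
\]
Applying $G$ and dropping the term $-d(V)$ gives $G\,d(\hat YX)\le2G\sqrt{d(X)\,d(V)}$. Because $G/h$ is stochastic, Jensen's inequality shows that the entries of $d(V)$ are at most $h\mu(X)$, and that those of $G\sqrt{d(X)}$ are at most $\sqrt{h\mu(X)}$. Hence $\mu(\hat YX)\le2h\,\mu(X)$. Since $\mu(I)=h$ and $\E\|X\|_F^2\le n\,\mu(X)$, induction gives $\E\|\hat Y_1\cdots\hat Y_j\|_F^2\le nh(2h)^j$.
\end{proof}

Theorem \ref{thm:expansion} therefore applies to every chain, with $\eta\le\delta$, once the number of transitions per state is at least $3000\,h\lceil\log(3nh/\delta)\rceil$. Up to logarithms, this is the sample size at which Li, Wei, Chi and Chen \cite{LWCC} prove that the naive solution is minimax optimal in the maximum norm, and we claim no improvement of that rate. The additional conclusion concerns bias. Taking $t$ proportional to $N/h$, at a cost exponential in $t$, we get $\eta\le3nh\,e^{-c(1-\gamma)N}$ for an absolute $c>0$. Up to this exponentially small error and probability, the lifted value function equals the exactly unbiased vector $x+A^{-1}\sum_j\xi_j$.

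\section{Conclusion}

We have determined the sample complexity of solving a general noisy linear system under a relative variance bound. It is logarithmic in the dimension and independent of the condition number. Averaging the samples before solving makes it linear in the dimension, whatever is done afterwards. Noise symmetry and isotropy, which are needed to fix the sign of the optimal shift, are not needed to attain the minimax error.

Our constants are not optimized, and we have not tested the method numerically. It would be useful to find the exact constant in front of $\sigma^2\log n$, which Proposition \ref{prop:log} shows is at least $1$. Another open question is whether a sparse subsystem of \eqref{eq:lift} gives the same guarantee at a cost close to that of one linear solve.

\begin{thebibliography}{99}

\bibitem{Anderson} T.~W. Anderson, \emph{The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities}, Proc. Amer. Math. Soc., 6 (1955), pp.~170--176.

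\bibitem{AIK} J.~D. Angrist, G.~W. Imbens, and A.~B. Krueger, \emph{Jackknife instrumental variables estimation}, J. Appl. Econometrics, 14 (1999), pp.~57--67.

\bibitem{AMK} M.~G. Azar, R.~Munos, and H.~J. Kappen, \emph{Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model}, Mach. Learn., 91 (2013), pp.~325--349.

\bibitem{CK} W.~Chang and A.~K. Kuchibhotla, \emph{Sharp debiasing for smooth functional estimation in Banach spaces}, arXiv:2604.01470 (2026).

\bibitem{EY20} P.~A. Etter and L.~Ying, \emph{Operator shifting for noisy elliptic systems}, arXiv:2010.09656 (2020).

\bibitem{EY21} P.~A. Etter and L.~Ying, \emph{Operator shifting for general noisy matrix systems}, arXiv:2104.11294 (2021).

\bibitem{Gottlieb} D.~H. Gottlieb, \emph{A certain class of incidence matrices}, Proc. Amer. Math. Soc., 17 (1966), pp.~1233--1237.

\bibitem{JS} W.~James and C.~Stein, \emph{Estimation with quadratic loss}, in Proc. Fourth Berkeley Symp. Math. Statist. Probab., vol.~1, 1961, pp.~361--379.

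\bibitem{Kantor} W.~M. Kantor, \emph{On incidence matrices of finite projective and affine spaces}, Math. Z., 124 (1972), pp.~315--318.

\bibitem{LWCC} G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen, \emph{Breaking the sample size barrier in model-based reinforcement learning with a generative model}, Oper. Res., 72 (2024), pp.~203--221.

\bibitem{Lin} L.~Lin, F.~Su, W.~Mou, P.~Ding, and M.~J. Wainwright, \emph{When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators}, arXiv:2411.02909 (2024).

\bibitem{Minsker} S.~Minsker, \emph{Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries}, Ann. Statist., 46 (2018), pp.~2871--2903.

\bibitem{MLWBJ} W.~Mou, C.~J. Li, M.~J. Wainwright, P.~L. Bartlett, and M.~I. Jordan, \emph{On linear stochastic approximation: fine-grained Polyak--Ruppert and non-asymptotic concentration}, in Conference on Learning Theory, 2020.

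\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky, \emph{Acceleration of stochastic approximation by averaging}, SIAM J. Control Optim., 30 (1992), pp.~838--855.

\bibitem{RLTV} J.~Robins, L.~Li, E.~Tchetgen, and A.~van der Vaart, \emph{Higher order influence functions and minimax estimation of nonlinear functionals}, in Probability and Statistics: Essays in Honor of David A. Freedman, IMS, 2008, pp.~335--421.

\bibitem{TYZ} X.~Tang, L.~Ying, and Y.~Zhu, \emph{Operator shifting for model-based policy evaluation}, arXiv:2110.12658 (2021).

\bibitem{Tropp} J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012), pp.~389--434.

\bibitem{WEM} A.~S. Wein, A.~El Alaoui, and C.~Moore, \emph{The Kikuchi hierarchy and tensor PCA}, in IEEE Symposium on Foundations of Computer Science, 2019.

\bibitem{ZLZ} F.~Zhou, P.~Li, and C.-H. Zhang, \emph{High-order statistical functional expansion and its application to some nonsmooth problems}, arXiv preprint (2021).

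\end{thebibliography}
\end{document}
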